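# Two-Sided Bounds on the Failure Probability of the Lanczos Algorithm for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that $k$ steps of the Lanczos algorithm leave the approximation to the largest eigenvalue of a symmetric positive definite matrix below a given threshold. The arithmetic is exact and the starting vector is uniform on the sphere. For every matrix with $r\ge1$ eigenvalues above the threshold, we determine this probability up to a factor that depends only on $k$ and $r$. The logarithm of this factor has the best possible order for our formula, for all $k$ and $r$. The same holds for the smallest eigenvalue. For the condition number we obtain two-sided bounds which involve a small change of the required accuracy.

## 1 Introduction

The extremal eigenvalues of a large matrix $A=A^T>0$ are commonly estimated by the Lanczos algorithm with a random starting vector. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $\hat\xi_k\le\lambda_1$ be the estimate of $\lambda_1$ after $k$ steps. Its reliability is measured by the failure probability
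$$f_k(\tau)=\Pr\{\hat\xi_k<\tau\},\qquad \tau<\lambda_1 .$$
Throughout, the arithmetic is exact and the starting vector is uniform on the unit sphere.

Kuczyński and Woźniakowski [7] bounded $f_k(\tau)$ in terms of $n$, $k$ and $\theta=\lambda_1/\tau$. In Theorem 3 of [8] they also used the number $r$ of eigenvalues larger than $\tau$. For $1<\theta<\lambda_1/\lambda_n$ they proved
$$f_k(\lambda_1/\theta)\le\frac{2\,\Gamma((n-r+1)/2)}{\sqrt\pi\,\Gamma((n-r)/2)}\;\frac1{\sqrt{\theta-1}\;U_{2k-2}(\sqrt\theta)},\tag{1}$$
where $U_{2k-2}$ is a Chebyshev polynomial of the second kind. They also gave bounds for $\lambda_n$ and for the condition number.

Later, van Dorsselaer, Hochstenbach and van der Vorst [4] gave a posteriori bounds, and Tropp [13] replaced the dimension by a stable rank. The lower bounds of Simchowitz, El Alaoui and Recht [12] and of Urschel [14] concern specially constructed matrices. Urschel also treats regular spectra and the limiting error when the spectral distribution converges. None of these results determines $f_k(\tau)$ for a general given matrix, and (1) can be very far from it.

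In Section 2 we introduce the *failure exponent*
$$\Phi_k(\tau)=\sup_p\ \tfrac12\ln\det\big(I+(A-\tau I)\,p(A)^2\big).\tag{2}$$
The supremum is over real polynomials $p$ of degree less than $k$ for which the matrix in (2) is positive definite. It is the value of a convex program.

Our main result, see Section 3, is that for every $A$, every $k$ and every $\tau<\lambda_1$,
$$\max\Big\{(3+12r/k)^{-k},\ \big(68\sqrt{1+k/r}\,\big)^{-r}\Big\}\;e^{-\Phi_k(\tau)}\ \le\ f_k(\tau)\ \le\ e^{-\Phi_k(\tau)} .$$
The factor on the left does not depend on $n$, on the gaps, or on the condition number. Thus, on any matrix, no upper bound can improve on $e^{-\Phi_k(\tau)}$ by more than this factor. We also show that the logarithm of the factor has the right order for all $k$ and $r$, and we give a closed formula which is useful for small $r$.

In Section 4 we bound the failure probability for the condition number from both sides, at the price of a small change of the accuracy. In Section 5 we consider the Chebyshev test matrix of [8]. For fixed $\theta$ and $k\le c(\theta)\sqrt n$, its failure probability is $\theta^{-kn}e^{O(n)}$, whereas (1) gives $\sqrt n\,e^{-\Theta(k)}$.

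The upper bound is the easy half of the main result. It is an instance of Csiszár's bound for convex sets [3]. It also optimizes the Laplace transform argument of [13], which fixes the polynomial and keeps one eigenvalue above $\tau$. The underlying rate, a reversed Kullback–Leibler divergence, is known from limit theorems for random spectral measures, see Gamboa and Rouault [5].

Our contribution lies in the lower bounds, which rest on Lemmas 2 and 3. The closest relative of Lemma 2 known to us is the estimate of Barvinok and Rudelson [1] for the volume of a polyhedron through its analytic center. Their lower bound uses log-concavity, which the square of a real normal variable lacks. Lemma 3 follows a potential along rank-one updates, in the spirit of Batson, Spielman and Srivastava [2]. A related positivity bound, for symmetrically distributed coefficients, is due to Reis and Rothvoss [9, Section 7.1].

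## 2 Lanczos algorithm and the failure exponent

Let $A$ have $m$ distinct eigenvalues, and let $\mathcal P_k$ be the space of real polynomials of degree less than $k$. The algorithm returns the maximum $\hat\xi_k$ and the minimum $\xi_k$ of the Rayleigh quotient on $\{p(A)b:p\in\mathcal P_k\}$. For $k\ge m$ they equal $\lambda_1$ and $\lambda_n$ almost surely. We assume $k<m$ unless stated otherwise.

The length of $b$ is irrelevant, so we take $b$ standard Gaussian. Its squared coordinates in an orthonormal eigenbasis form a vector $X=(X_1,\dots,X_n)$ of independent $\chi^2_1$ variables. For $w\in\mathbb R^n_+:=(0,\infty)^n$, let $\hat\xi_k(w)$ and $\xi_k(w)$ be the maximum and the minimum of
$$\frac{\sum_i w_i\lambda_i\,p(\lambda_i)^2}{\sum_i w_i\,p(\lambda_i)^2},\qquad 0\ne p\in\mathcal P_k.\tag{3}$$
Then $\hat\xi_k=\hat\xi_k(X)$ and $\xi_k=\xi_k(X)$.

We use the following standard facts, see [6]. There is a unique monic polynomial $\pi_w$ of degree $k$ such that
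$$\sum_i w_i\,\pi_w(\lambda_i)\,(1,\lambda_i,\dots,\lambda_i^{k-1})^T=0.\tag{4}$$
Its zeros, the *Ritz values* of $w$, are simple. They are the eigenvalues of the pencil in (3), so the extreme ones are $\xi_k(w)$ and $\hat\xi_k(w)$. By Gauss quadrature, for $F\in\mathcal P_{2k}$ the sum $\sum_iw_iF(\lambda_i)$ is a combination, with positive coefficients, of the values of $F$ at the Ritz values.

Fix $\tau<\lambda_1$ and let $r$ be the number of indices with $\lambda_i>\tau$. Put
$$u_i=|\lambda_i-\tau|^{1/2}(1,\lambda_i,\dots,\lambda_i^{k-1})^T,\qquad H_+(w)=\sum_{i\le r}w_iu_iu_i^T,\qquad H_-(w)=\sum_{i>r}w_iu_iu_i^T .$$
By (3),
$$\hat\xi_k(w)\le\tau\iff H_+(w)\preceq H_-(w),\qquad \hat\xi_k(w)<\tau\iff H_+(w)\prec H_-(w).\tag{5}$$

We begin with a direct extension of (1), which uses the same polynomial as [8]. It shows that each eigenvalue above $\tau$ contributes its own factor.

**Proposition 1** *Let $\lambda_n\le\tau<\lambda_1$ and $\rho_i=\sqrt{\lambda_i/\tau-1}\;U_{2k-2}(\sqrt{\lambda_i/\tau})$ for $i\le r$. Then for $\ell=1,\dots,r$,*
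$$f_k(\tau)\le\frac{\Gamma((n-r+\ell)/2)}{\Gamma((n-r)/2)\,\Gamma(\ell/2+1)}\;\frac1{\rho_1\cdots\rho_\ell}.$$

**Proof:** Let $p(x)=U_{2k-2}(\sqrt{x/\tau})/\sqrt\tau$. Then $(x-\tau)p(x)^2$ lies in $[-1,0]$ on $[0,\tau]$ and equals $\rho_i^2$ at $\lambda_i$, $i\le r$. Hence failure implies $\sum_{i\le\ell}\rho_i^2X_i<\sum_{i>r}X_i$.

The Gaussian measure of an ellipsoid in $\mathbb R^\ell$ is at most $(2\pi)^{-\ell/2}$ times its volume. Thus, for an independent $\chi^2_N$ variable,
$$\Pr\Big\{\sum_{i\le\ell}\rho_i^2X_i<\chi^2_N\Big\}\le\frac{E(\chi^2_N/2)^{\ell/2}}{\Gamma(\ell/2+1)\,\rho_1\cdots\rho_\ell}=\frac{\Gamma((N+\ell)/2)}{\Gamma(N/2)\,\Gamma(\ell/2+1)\,\rho_1\cdots\rho_\ell}.\tag{6}$$
Take $N=n-r$. $\square$

The case $\ell=1$ is (1). To get a bound that is accurate for every matrix, the polynomial must also be adapted to the spectrum. Define
$$\psi(t)=(te^{1-t})^{1/2}\le1,\qquad D(w)=-\sum_i\ln\psi(w_i)=\tfrac12\sum_i(w_i-1-\ln w_i).$$
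The function $D$ is convex and has compact sublevel sets in $\mathbb R^n_+$. As usual, $\inf\emptyset=\infty$.

**Lemma 1**

*(a) If $F\in\mathcal P_{2k}$ is nonpositive at the Ritz values of $w$ and $F(\lambda_i)>-1$ for all $i$, then $D(w)\ge\frac12\sum_i\ln(1+F(\lambda_i))$.*

*(b) $\Phi_k(\tau)=\inf\{D(w):\hat\xi_k(w)\le\tau\}$. This value is finite if and only if at least $k$ distinct eigenvalues are smaller than $\tau$, and then the infimum is attained.*

*(c) Let $J$ be a closed interval, possibly unbounded, and let $C_J$ be the set of $w\in\mathbb R^n_+$ whose Ritz values all lie in $J$. Then $\Pr\{X\in C_J\}\le\exp(-\inf_{C_J}D)$.*

**Proof:** (a) Sum the inequalities $\ln w_i+\ln(1+F(\lambda_i))\le w_i(1+F(\lambda_i))-1$ and use $\sum_iw_iF(\lambda_i)\le0$.

(b) Suppose fewer than $k$ distinct eigenvalues are smaller than $\tau$. Then some $p\in\mathcal P_k$ vanishes at all of them and not at $\lambda_1$. Hence $\hat\xi_k(w)>\tau$ for all $w$, and large multiples of $p$ give $\Phi_k(\tau)=\infty$.

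Otherwise $H_-(w)\succ0$ for all $w$. By (5) the constraint holds when $w_1,\dots,w_r$ are small, so a minimizer $w$ exists. Part (a) with $F=(x-\tau)p^2$ gives $0\le\Phi_k(\tau)\le D(w)$. We may therefore assume $D(w)>0$. Then $\nabla D(w)\neq0$, and so $\hat\xi_k(w)=\tau$.

As a simple eigenvalue, $\hat\xi_k$ is smooth in $w$, and $\partial\hat\xi_k/\partial w_i=(\lambda_i-\tau)p(\lambda_i)^2$ for a normalized maximizer $p$ of (3). This gradient is nonzero because $p$ has fewer than $k$ zeros. After rescaling $p$, the Lagrange condition, whose multiplier is nonnegative, reads
$$1/w_i=1+(\lambda_i-\tau)p(\lambda_i)^2,\qquad i=1,\dots,n.$$
Multiplying by $w_i$ and summing gives $\sum_iw_i=n$. Thus $D(w)=\frac12\sum_i\ln(1/w_i)\le\Phi_k(\tau)$.

(c) By (3), the set $C_J$ is given by nonstrict linear inequalities in $w$. If it is nonempty, let $w$ minimize $D$ on it. Then $\sum_i(1-1/w_i)(x_i-w_i)\ge0$ for all $x\in C_J$. By Markov's inequality,
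$$\Pr\{X\in C_J\}\le E\exp\Big(\tfrac12\sum_i(1-1/w_i)(X_i-w_i)\Big)=\prod_i\psi(w_i)=e^{-D(w)}.\qquad\square$$

By (5) and part (b), $\Phi_k(\tau)$ is the minimum of a convex function under one linear matrix inequality of order $k$.

## 3 Two-sided bounds for an arbitrary distribution of eigenvalues

**Theorem 1** *Let $A$ be symmetric positive definite, $k\ge1$ and $\tau<\lambda_1$. Let $r$ be the number of eigenvalues larger than $\tau$, counted with multiplicity.*

*If fewer than $k$ distinct eigenvalues are smaller than $\tau$, then $f_k(\tau)=0$ and $\Phi_k(\tau)=\infty$. Otherwise $\Phi_k(\tau)<\infty$ and*

*(a) $f_k(\tau)\le e^{-\Phi_k(\tau)}$,*

*(b) $f_k(\tau)\ge(3+12r/k)^{-k}\,e^{-\Phi_k(\tau)}$,*

*(c) $f_k(\tau)\ge68^{-r}(1+k/r)^{-r/2}\,e^{-\Phi_k(\tau)}$.*

Requiring every $X_i$ to be close to its optimal weight $w_i$ would cost a factor exponential in $n$. The next two lemmas avoid this loss. The first says that $k$ linear equations can be approximately satisfied at a cost exponential only in $k$.

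**Lemma 2** *Let $v_1,\dots,v_n\in\mathbb R^k$ and $w\in\mathbb R^n_+$ satisfy $\sum_iw_iv_i=0$, and let $\eta>0$. With probability at least*
$$\big(1+\sqrt{2\pi e}/\eta\big)^{-k}e^{-D(w)}$$
*there exist $s_1,\dots,s_n\in(e^{-\eta},e^\eta)$ such that $\sum_is_iX_iv_i=0$.*

**Proof:** We map a subset of the event onto all of $\mathbb R^n_+$ and bound the factor by which the map expands probability. Passing to the span of the $v_i$, we may assume that they span $\mathbb R^k$. (If all $v_i$ vanish, there is nothing to prove.)

Put $\gamma=\eta/\sqrt{2\pi e}$ and
$$s_i(t)=\exp\Big(-\gamma\int_1^t\psi(w_iu)\,\frac{du}u\Big),\qquad t>0 .$$
The function $s_i$ is decreasing and $s_i(1)=1$. Since $\int_0^\infty\psi(u)\,du/u=\sqrt{2\pi e}$, its values lie in $(e^{-\eta},e^\eta)$.

Let $t_i(z)=1+z^Tv_i$ and $\Omega=\{z\in\mathbb R^k:t_i(z)>0\text{ for all }i\}$. We have
$$\sum_iw_i\,(t_i(z)-1)=0,\tag{7}$$
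so the open convex set $\Omega$ is bounded. Let $G$ be the set of $x\in\mathbb R^n_+$ for which the equation
$$\sum_ix_i\,s_i(t_i(z))\,v_i=0\tag{8}$$
has a solution $z\in\Omega$. It suffices to bound $\Pr\{X\in G\}$ from below.

Write $t_i=t_i(z)$, $s_i=s_i(t_i)$, $\psi_i=\psi(w_it_i)$ and $\beta_i=x_is_i/t_i$. The left side of (8) is the gradient in $z$ of a function with Hessian $-M$, where
$$M=\sum_i\gamma\psi_i\beta_i\,v_iv_i^T\succ0 .$$
Hence the solution $z=z(x)$ is unique. By the implicit function theorem, $G$ is open, $z(x)$ is smooth, and $\partial z/\partial x_l=s_lM^{-1}v_l$. Define $Q:G\to\mathbb R^n_+$ by
$$Q(x)_i=x_i\,t_i(z(x)).$$

We first show that $Q$ is onto. For $y\in\mathbb R_+^n$, the function
$$z\mapsto\sum_iy_i\int_1^{t_i(z)}s_i(u)\,\frac{du}{u}$$
tends to $-\infty$ at the boundary of $\Omega$. It therefore has a maximum at some $z\in\Omega$. Its gradient vanishes there, which is (8) for $x_i=y_i/t_i(z)$. Thus $x\in G$ and $Q(x)=y$.

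Next we estimate the Jacobian. We have $\partial Q_i/\partial x_l=t_i\delta_{il}+x_is_l\,v_i^TM^{-1}v_l$. The identity $\det(I+BC)=\det(I+CB)$ gives
$$\det Q'(x)=\Big(\prod_it_i\Big)\,\frac{\det\sum_i(1+\gamma\psi_i)\beta_iv_iv_i^T}{\det\sum_i\gamma\psi_i\beta_iv_iv_i^T}.$$
By the Cauchy–Binet formula, both determinants are sums of nonnegative terms indexed by the sets $S$ of $k$ indices. Since $\psi_i\le1$, corresponding terms differ by the factor
$$\prod_{i\in S}\frac{1+\gamma\psi_i}{\gamma\psi_i}\le(1+1/\gamma)^k\prod_{i=1}^n\psi_i^{-1}.$$
By (7), $\prod_i\psi_i=e^{-D(w)}\prod_it_i^{1/2}$. Therefore
$$0<\det Q'(x)\le(1+1/\gamma)^k\,e^{D(w)}\prod_it_i^{1/2}.\tag{9}$$

Finally, let $\varphi(x)=\prod_i(2\pi x_i)^{-1/2}e^{-x_i/2}$ be the density of $X$. From $(1-s_i)(t_i-1)\ge0$ and (8),
$$\sum_ix_i(t_i-1)\ge\sum_ix_is_i\,z^Tv_i=0 .$$
Hence $\varphi(Q(x))\le\varphi(x)\prod_it_i^{-1/2}$. Since $Q$ is onto, a change of variables and (9) yield
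$$1\le\int_G\varphi(Q(x))\det Q'(x)\,dx\le(1+1/\gamma)^k\,e^{D(w)}\Pr\{X\in G\}.\qquad\square$$

The second lemma concerns the domination of a matrix of low rank.

**Lemma 3** *Let $0<a\le1/16$ and $v_1,\dots,v_N\in\mathbb R^k$. Let $C\succeq0$ be such that $B=C+a\sum_lv_lv_l^T\succ0$. If $0\preceq K\preceq B/2$ and $\operatorname{rank}K\le r$, then for independent $\chi_1^2$ variables $X_l$,*
$$\Pr\Big\{C+\sum_lX_lv_lv_l^T\succ K\Big\}\ge5^{-r/2}e^{-4ak}.$$

**Proof:** Let $\varepsilon=3.2\,a/\ln(1/a)$, so that $\varepsilon<0.073$. Let $Z$ be a $\chi^2_1$ variable and $V=Z/a-1$. We first prove that
$$E\big[(1+zV)_+\,(1+yV)^{\varepsilon-1}\big]\ge1\qquad\text{for }0<y\le1,\ z\ge y.\tag{10}$$
Put $R=1+yV=1-y+yZ/a$ and $\delta=(z-y)/y\ge0$. The numbers $R^\varepsilon-1$ and $1-1/R$ have the same sign, so
$$(1+zV)R^{\varepsilon-1}=R^\varepsilon+\delta(1-1/R)R^\varepsilon\ge1+\varepsilon\ln R+\delta(1-1/R).$$
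It is thus enough to find an event $\mathcal E$ with
$$E[1-1/R;\mathcal E]\ge0,\qquad \Pr(\mathcal E)+\varepsilon E[\ln R;\mathcal E]\ge1.\tag{11}$$

For $y\le1/2$, take the whole space. The function $y\mapsto E[1/R]$ is convex and equals $1$ at $y=0$. At $y=1/2$ it equals
$$E\frac{2a}{a+Z}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{2a\,du}{a+u^2}=\sqrt{2\pi a}<1 .$$
Hence $E\ln R\ge E[1-1/R]\ge0$, and (11) holds.

For $y>1/2$, take $\mathcal E=\{Z\ge a^2\}$. The density of $\sqrt Z$ is less than $0.8$, so $\Pr(\mathcal E)\ge1-0.8a$ and $E[a/Z;\mathcal E]\le0.8$. By convexity, $1-1/R\ge y(1-a/Z)$, which gives the first part of (11). By concavity, $\ln R\ge y\ln(Z/a)$. Moreover, $\ln(Z/a)<0$ outside $\mathcal E$, and $E\ln Z=-1.270\ldots$. Therefore
$$E[\ln R;\mathcal E]\ge\tfrac12\big(\ln(1/a)-1.28\big)\ge\tfrac14\ln(1/a)=0.8a/\varepsilon .$$
This gives the second part of (11), and (10) follows.

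We now replace the coefficients $a$ by the variables $X_l$, one at a time. Let
$$B_l=C+\sum_{i\le l}X_iv_iv_i^T+a\sum_{i>l}v_iv_i^T,\qquad l=0,\dots,N.$$
These matrices are almost surely positive definite. Put $W_l=\det(B_l-K)(\det B_l)^{\varepsilon-1}$ if $B_l\succ K$, and $W_l=0$ otherwise.

Suppose that $W_{l-1}>0$ and $v_l\ne0$, and set
$$y=a\,v_l^TB_{l-1}^{-1}v_l,\qquad z=a\,v_l^T(B_{l-1}-K)^{-1}v_l,\qquad V=X_l/a-1 .$$
Then $0<y\le1$ because $B_{l-1}\succeq av_lv_l^T$, and $z\ge y$ because $K\succeq0$. Since $B_l=B_{l-1}+aVv_lv_l^T$, we have
$$W_l=W_{l-1}\,(1+zV)_+\,(1+yV)^{\varepsilon-1}.$$
In the remaining cases $W_l\ge W_{l-1}$ trivially. Conditioning on $X_1,\dots,X_{l-1}$ and using (10), we get $EW_l\ge EW_{l-1}$. Hence
$$EW_N\ge W_0\ge2^{-r}(\det B)^\varepsilon .$$

Let $P=\Pr\{B_N\succ K\}$. The determinant of $B_N$ is affine in each $X_l$, so
$$E\det B_N=\det\Big(C+\sum_lv_lv_l^T\Big)\le a^{-k}\det B.$$
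Since $W_N\le(\det B_N)^\varepsilon$ and $W_N=0$ unless $B_N\succ K$, Hölder's inequality gives $EW_N\le P^{1-\varepsilon}(a^{-k}\det B)^\varepsilon$. Thus
$$P^{1-\varepsilon}\ge2^{-r}a^{k\varepsilon}=2^{-r}e^{-3.2ak}.$$
The claim follows from $1/(1-\varepsilon)<1.08$. $\square$

**Proof of Theorem 1:** The first assertion follows from the first step in the proof of Lemma 1(b), which applies also for $k\ge m$. So assume that at least $k$ distinct eigenvalues are smaller than $\tau$. Then $k<m$, and the vectors $u_i$, $i>r$, span $\mathbb R^k$.

Part (a) follows from Lemma 1(b) and (c) with $J=(-\infty,\tau]$. For the other parts, fix $w$ with $H_+(w)\preceq H_-(w)$ and $D(w)=\Phi_k(\tau)$.

(b) Let $\eta=k/r$. Put $d_i=e^{2\eta}$ for $i\le r$ and $d_i=1$ for $i>r$. By (4), Lemma 2 applies to
$$\tilde w_i=w_i/d_i,\qquad v_i=d_i\,\pi_w(\lambda_i)(1,\lambda_i,\dots,\lambda_i^{k-1})^T .$$
Since $\psi(e^{-2\eta}t)\ge e^{-\eta}\psi(t)$, we have $D(\tilde w)\le D(w)+k$. The event of Lemma 2 therefore has probability at least
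$$\big(e+e\sqrt{2\pi e}\;r/k\big)^{-k}e^{-D(w)}\ge(3+12r/k)^{-k}e^{-\Phi_k(\tau)}.$$

On this event put $w'_i=d_is_iX_i$. By the uniqueness in (4), $\pi_{w'}=\pi_w$, so $w'$ has the same Ritz values as $w$. Furthermore, $w_i'>e^\eta X_i$ for $i\le r$ and $w'_i<e^\eta X_i$ for $i>r$. Hence
$$e^\eta H_+(X)\preceq H_+(w')\preceq H_-(w')\prec e^\eta H_-(X),$$
and the algorithm fails by (5).

(c) Let $a=r/(16(k+r))$. Call an index $i>r$ *heavy* if $w_i>4$, and *light* otherwise. Put
$$C=\frac a4\sum_{i\text{ heavy}}w_iu_iu_i^T,\qquad B=C+a\sum_{i\text{ light}}u_iu_i^T,\qquad K=\frac a8H_+(w).$$
Then $B\succeq\frac a4H_-(w)\succ0$, $K\preceq B/2$ and $\operatorname{rank}K\le r$. Consider the independent events
$$X_i\le\frac{aw_i}8\ \ (i\le r),\qquad X_i\ge\frac{aw_i}4\ \ (i\text{ heavy}),\qquad C+\sum_{i\text{ light}}X_iu_iu_i^T\succ K .$$
Together they imply $H_+(X)\preceq K\prec H_-(X)$, that is, failure.

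For $i\le r$, integrating the density gives
$$\Pr\{X_i\le aw_i/8\}\ge\sqrt{aw_i/(4\pi)}\;e^{-w_i/2}=\sqrt{a/(4\pi e)}\;\psi(w_i).$$
For heavy $i$, let $t=\sqrt{w_i}/8$, so that $t^2\ge aw_i/4$ and $t\le w_i/16$. Shifting the normal density and using Jensen's inequality, we get
$$\Pr\{X_i\ge t^2\}=e^{-t^2/2}\,Ee^{-t\sqrt{X_i}}\ge e^{-t^2/2-t}\ge e^{-w_i/5}\ge\psi(w_i),$$
where the last step uses $w_i>4$. The last event is covered by Lemma 3. Since $\psi(w_i)\le1$ for light $i$ and $4ak\le r/4$, we obtain
$$f_k(\tau)\ge\Big(\frac a{20\pi e}\Big)^{r/2}e^{-r/4}e^{-D(w)}=\big(320\,\pi e^{3/2}(1+k/r)\big)^{-r/2}e^{-\Phi_k(\tau)} .$$
Finally, $320\,\pi e^{3/2}<68^2$. $\square$

To summarize the two lower bounds, let
$$h(k,r)=k\ln(1+r/k)+r\ln(1+k/r).$$
Use (b) for $r\ge k$, when $3+12r/k\le(1+r/k)^4$, and (c) for $r\le k$, when $68\le(1+k/r)^{6.5}$. This gives
$$\Phi_k(\tau)\le\ln\frac1{f_k(\tau)}\le\Phi_k(\tau)+7\,h(k,r).\tag{12}$$
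Thus, for failure probability at most $\delta$, the condition $\Phi_k(\tau)\ge\ln(1/\delta)$ is sufficient, and the condition $\Phi_k(\tau)\ge\ln(1/\delta)-7h(k,r)$ is necessary.

The next theorem shows that, for each $k$ and $r$, the number $7$ in (12) cannot be replaced by one smaller than $1/2$. It also shows that the factor $(1+k/r)^{-r/2}$ in (c) is needed.

**Theorem 2** *For all $k,r\ge1$ there are a positive definite matrix of size $n=k+r$ and a threshold $\tau$, with exactly $r$ eigenvalues above it, such that*
$$0<f_k(\tau)\le(1+r/k)^{-k/2}(1+k/r)^{-r/2}\,e^{-\Phi_k(\tau)} .$$

**Proof:** Let $\tau=2$ and $\lambda_1=\dots=\lambda_r=L>2$. The other eigenvalues, in an order that does not matter here, are
$$y_l=2-c_l^2,\qquad c_l=\cos\frac{(l-1)\pi}{2k-1}>0,\qquad l=1,\dots,k.$$
By Theorem 1, $f_k(\tau)>0$. Let $q_l$ be the Lagrange basis polynomials for the nodes $y_l$, and put
$$\beta_l=\sqrt{L-2}\;|q_l(L)|/c_l,\qquad S=\sum_l\beta_l .$$
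We have $p(L)=\sum_lq_l(L)p(y_l)$ for $p\in\mathcal P_k$, and the values $p(y_l)$ are arbitrary. By the Cauchy–Schwarz inequality,
$$\hat\xi_k(w)\le\tau\iff\Big(\sum_{i\le r}w_i\Big)\sum_l\beta_l^2/w_{r+l}\le1 .\tag{13}$$

The variable $1/X_1$ has Lévy's stable law, with $Ee^{-t/X_1}=e^{-\sqrt{2t}}$. So $\sum_l\beta_l^2/X_{r+l}$ is distributed as $S^2/\chi_1^2$. From (6) with $N=1$ and $\ell=r$,
$$f_k(\tau)\le\frac{\Gamma((r+1)/2)}{\sqrt\pi\,\Gamma(r/2+1)}\,S^{-r}=\frac2\pi S^{-r}\int_0^{\pi/2}\sin^rt\,dt\le\frac2\pi S^{-r}.$$
The weights $w_i=n/(rS^2)$ for $i\le r$ and $w_{r+l}=n\beta_l/S$ satisfy (13). Hence
$$e^{-\Phi_k(\tau)}\ge e^{-D(w)}=S^{-r}\Big(\frac nr\Big)^{r/2}\Big(\frac nk\Big)^{k/2}e^{-n/(2S^2)}\prod_l\Big(\frac{k\beta_l}S\Big)^{1/2}.$$

Let $L\to\infty$. Then $S\to\infty$, and the $\beta_l$ become proportional to $1/|\omega'(c_l)|$, where $\omega(u)=\prod_l(u^2-c_l^2)$. Let $T=T_{2k-1}$ be the Chebyshev polynomial of the first kind. Then $\omega$ is a constant multiple of $(u^2-1)T'(u)$, whose derivative is $uT'(u)+(2k-1)^2T(u)$. Thus $|\omega'(c_1)|=2|\omega'(c_l)|$ for $l\ge2$, and
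$$\prod_l\frac{k\beta_l}S\to\frac12\Big(\frac k{k-1/2}\Big)^k>\frac12>\Big(\frac2\pi\Big)^2 .$$
The claim holds for large $L$. $\square$

When few eigenvalues exceed $\tau$, the optimization in (2) can be avoided.

**Corollary 1** *Let $\tau<\lambda_1$, and let at least $k$ distinct eigenvalues be smaller than $\tau$. With $H=\sum_{l>r}u_lu_l^T$, put*
$$\Lambda_i=u_i^TH^{-1}u_i=\max_{0\ne p\in\mathcal P_k}\frac{(\lambda_i-\tau)p(\lambda_i)^2}{\sum_{l>r}(\tau-\lambda_l)p(\lambda_l)^2},\qquad i\le r.$$
*Then*
$$\big(68\sqrt{k+r}\,\big)^{-r}\le f_k(\tau)\prod_{i\le r}\sqrt{1+\Lambda_i}\le\sqrt2\,(2r)^{r/2}.$$

**Proof:** Let $w_i=1/(r(1+\Lambda_i))$ for $i\le r$ and $w_i=1$ for $i>r$. Then $\operatorname{tr}(H^{-1}H_+(w))\le1$, so $H_+(w)\preceq H=H_-(w)$. Since $\psi(t)\ge\sqrt t$ for $t\le1$, Lemma 1(b) and Theorem 1(c) give the lower bound.

For the upper bound, let $p_i$ attain $\Lambda_i$ with denominator $1$, and let $F=(x-\tau)\sum_{i\le r}p_i^2/(2r)$. Then $\sum_{l>r}|F(\lambda_l)|=1/2$, so $\prod_{l>r}(1+F(\lambda_l))\ge1/2$. Also $1+F(\lambda_i)\ge(1+\Lambda_i)/(2r)$ for $i\le r$. Apply Lemma 1(a), (b) and Theorem 1(a). $\square$

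The following is the two-sided counterpart of Theorem 4 of [8], on the smallest eigenvalue.

**Corollary 2** *Let $\sigma>\lambda_n$, and let $r$ be the number of eigenvalues smaller than $\sigma$. Then inequalities (a)–(c) of Theorem 1 hold for $\Pr\{\xi_k>\sigma\}$, with $A-\tau I$ replaced by $\sigma I-A$ in (2).*

**Proof:** Apply Theorem 1 to the matrix $cI-A$ and the threshold $c-\sigma$, where $c>\lambda_1$. $\square$

## 4 Two-sided bounds for the condition number

The Lanczos estimate of $\operatorname{cond}A=\lambda_1/\lambda_n$ is $\kappa_k=\hat\xi_k/\xi_k$. For a given $\alpha>1$, it fails if $\operatorname{cond}A>\alpha\kappa_k$. Theorem 6 of [8] bounds the probability of this event by adding failure probabilities for the two ends of the spectrum. We treat both ends together. Let
$$\Psi_k(\kappa)=\inf\{D(w):\hat\xi_k(w)\le\kappa\,\xi_k(w)\}=\inf_{\sigma>0}\ \inf\{D(w):w\in C_{[\sigma,\kappa\sigma]}\}.$$
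The inner problem is convex, and Lemma 1(a) gives lower bounds on its value.

**Theorem 3** *Let $A$ be symmetric positive definite with more than $k$ distinct eigenvalues. Let $\alpha>1$ and $\kappa=\operatorname{cond}A/\alpha$. Then for every $\eta>0$,*
$$\Big(1+\frac{17}\eta\Big)^{-k}e^{-\Psi_k(\kappa e^{-\eta})}\ \le\ \Pr\{\operatorname{cond}A>\alpha\kappa_k\}\ \le\ \Big\lceil\frac{\ln\alpha}\eta\Big\rceil\,e^{-\Psi_k(\kappa e^{\eta})}.$$

**Proof:** The event is $\{\kappa_k<\kappa\}$. Let $N=\lceil\eta^{-1}\ln\alpha\rceil$, $\sigma_j=\lambda_ne^{j\eta}$ and $J_j=[\sigma_j,\kappa\sigma_{j+1}]$ for $0\le j<N$.

Suppose that $\kappa_k<\kappa$. If $\sigma_j\le\xi_k<\sigma_{j+1}$ for some $j<N$, then all Ritz values lie in $J_j$. If $\xi_k\ge\sigma_N$, they lie in $J_{N-1}$, because $\kappa\sigma_N\ge\lambda_1$. The endpoints of each $J_j$ have ratio $\kappa e^\eta$. The upper bound now follows from Lemma 1(c).

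For the lower bound, take any $w$ with $\hat\xi_k(w)\le\kappa e^{-\eta}\xi_k(w)$. Apply Lemma 2, with $\eta/4$ in place of $\eta$, to $w$ and $v_i=\pi_w(\lambda_i)(1,\lambda_i,\dots,\lambda_i^{k-1})^T$. Since $4\sqrt{2\pi e}<17$, the resulting event has probability at least $(1+17/\eta)^{-k}e^{-D(w)}$.

On this event the weights $w'_i=s_iX_i$ have the same Ritz values as $w$. All $\lambda_i$ are positive, so the quotients (3) for $X$ and for $w'$ differ by a factor less than $e^{\eta/2}$. Hence
$$\kappa_k<e^\eta\,\hat\xi_k(w)/\xi_k(w)\le\kappa.$$
Taking the infimum of $D(w)$ completes the proof. $\square$

The price of a small $\eta$ is only of order $k\ln(1/\eta)$ in the logarithm of the lower bound. In the next section we see that the joint treatment of both ends can improve the exponential rate itself.

## 5 Results for the Chebyshev distribution

We apply the theorems to the principal test matrix of [8], with eigenvalues
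$$\lambda_i=1+\cos\frac{(2i-1)\pi}{2n},\qquad i=1,\dots,n.$$

**Theorem 4** *Fix $\tau\in(0,2)$ and $\kappa>1$, and let $n\to\infty$. For this matrix,*
$$\ln f_k(\tau)=-kn\ln\frac2\tau+O(n)\qquad\text{if }k^2\le\frac{\tau n}{16\pi},\tag{14}$$
$$\ln\Pr\{\kappa_k<\kappa\}=-kn\ln\frac\kappa{\kappa-1}+O(n)\qquad\text{if }k^2\le\frac{(1-1/\kappa)\,n}{8\pi}.\tag{15}$$
*The implied constants depend only on $\tau$ and $\kappa$, respectively. Both relations hold as upper bounds for all $k<n$.*

**Proof:** For an interval $J\subset[0,2]$, let $x\mapsto\tilde x$ be the increasing affine map of $J$ onto $[-1,1]$. Let $g_J(x)=\operatorname{arccosh}\max\{1,|\tilde x|\}$, and let $\nu_J$ be the arcsine distribution on $J$. We use the classical formula, see [11],
$$\int\ln|x-y|\,d\nu_J(y)=\ln(|J|/4)+g_J(x),\qquad x\in\mathbb R.$$
Integrate it with respect to $\nu_{[0,2]}$ and apply the same formula to $[0,2]$. This gives $\int g_J\,d\nu_{[0,2]}=\ln(2/|J|)$. In the variable $t$, where $x=1+\cos t$, the eigenvalues are the nodes of the midpoint rule. The variation of $g_J$ on $[0,2]$ is bounded when $|J|$ is bounded away from zero. For such $J$ we therefore have
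$$\sum_ig_J(\lambda_i)=n\ln(2/|J|)+O(1).\tag{16}$$

The polynomial $F(x)=(T_{2k-2}(\tilde x)-1)/4$ is nonpositive on $J$, and $1+F\ge\frac18e^{(2k-2)g_J}$ everywhere. By Lemma 1(a) and (16),
$$D(w)\ge kn\ln(2/|J|)-O(n)\qquad\text{for }w\in C_J.\tag{17}$$
With $J=[0,\tau]$, Theorem 1(a) gives the upper bound in (14).

If $\hat\xi_k(w)\le\kappa'\xi_k(w)$, the Ritz values of $w$ lie in some $J\subset[0,2]$ of length $2(1-1/\kappa')$. Apply (17) with $\kappa'=\kappa e^{1/k}$, and Theorem 3 with $\eta=1/k$. Since $\operatorname{cond}A=O(n^2)$, the upper bound in (15) follows.

For the lower bounds, let $F=(x-\tau)p^2$ with $p$ admissible in (2), and let $\|F\|$ be the maximum of $|F|$ on $[0,\tau]$. We have $|F|\le1$ at the eigenvalues in $[0,\tau]$, and every point of $[0,\tau]$ is within $\pi/n$ of one of them. Markov's inequality for polynomials, see [10], gives $\|F'\|\le8k^2\|F\|/\tau$. If $k^2\le\tau n/(16\pi)$, it follows that $\|F\|\le1+\|F\|/2$. Since $F\le0$ on $[0,\tau]$, we get $|1+F|\le1$ there.

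Among polynomials of a given degree bounded by $1$ on an interval, the Chebyshev polynomial is largest in modulus outside it [10]. Hence
$$1+F(\lambda_i)\le\exp\big((2k-1)g_{[0,\tau]}(\lambda_i)\big).$$
By (16), $\Phi_k(\tau)\le kn\ln(2/\tau)+O(n)$. Since $k\ln(3+12r/k)=O(n)$, Theorem 1(b) gives (14).

Finally, $\xi_k>2/\kappa$ implies $\kappa_k<\kappa$. The spectrum is symmetric about $1$, so $\Pr\{\xi_k>2/\kappa\}=f_k(2-2/\kappa)$. Thus (14) gives the lower bound in (15). $\square$

For fixed $k$ and $\tau$, the right side of (1) tends to infinity with $n$. By (14), the true probability is exponentially small in $n$ once $k$ exceeds a constant $k_0(\tau)$.

Theorem 1 is in fact more precise than (14). Suppose that $k\ge k_0(\tau)$ and that at least $k$ eigenvalues lie below $\tau$. Then (17) and parts (a) and (b) give, uniformly in $k$,
$$\ln\frac1{f_k(\tau)}=\Phi_k(\tau)\Big(1+O\Big(\frac{\ln n}n\Big)\Big).$$

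We now compare (15) with the method of Theorem 6 of [8]. Even with exact probabilities for the two ends, that method gives the bound $\Pr\{\hat\xi_k<t\}+\Pr\{\xi_k>t/\kappa\}$ for some $t$. By monotonicity and symmetry, one of these terms is at least $f_k(2\kappa/(\kappa+1))$. In the range of (15), the method therefore yields at best the exponent $kn\ln\frac{\kappa+1}{\kappa}+O(n)$. The true exponent is $kn\ln\frac{\kappa}{\kappa-1}+O(n)$.

## 6 Final Remarks

**Remark 1**

Both $f_k(\tau)$ and $\Phi_k(\tau)$ are unchanged when $A$ and $\tau$ are shifted by the same amount. Theorem 1 and its corollaries therefore hold for all real symmetric matrices. They cover any error criterion given by a threshold. For example, $\tau=\lambda_1-\varepsilon(\lambda_1-\lambda_n)$ gives the error relative to the spread of the spectrum.

**Remark 2**

Inequality (12) determines $\ln f_k(\tau)$ to within a factor $1+o(1)$ when $\Phi_k(\tau)/h(k,r)\to\infty$. It does not determine its order when $\Phi_k(\tau)$ is much smaller than $h(k,r)$. For $r\gg k$, the largest possible gap in (12) lies between $\frac12k\ln(r/k)$ and $k\ln(r/k)+O(k)$, and we do not know the exact coefficient. We also do not know to what extent the factors $e^{\pm\eta}$ can be removed from Theorem 3.
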